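# Parameter-Free Online Conformal Prediction with Optimal Group Coverage under Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals issued on a shifting data stream should be valid within every subpopulation and should not depend on a tuned learning rate. The POGO algorithm of Bharti, Pal, Teneggi and Sulam meets both requirements, with coverage error $\tilde O(T_j^{-1/2})$ for a group seen $T_j$ times. We improve this rate polynomially when each sample belongs to at most $s$ groups, as happens when groups are the values of $s$ categorical attributes. Our algorithm is deterministic and parameter-free, and it allows adversarial data. It retains POGO's rate for every group. In addition, it keeps every group's number of miscovers within $\tilde O(T^{(1-3^{1-s})/2})$ of its target, with only logarithmic dependence on the number of groups. Frequent groups thus converge at rate $T^{-2/3}$ for $s=2$, $T^{-5/9}$ for $s=3$, and faster than $T^{-1/2}$ for every fixed $s$. We also prove that, among deterministic algorithms that retain POGO's rate, our bound is optimal up to logarithmic factors for fixed $s\ge2$. This holds jointly in the group size, the number of groups, the coverage level and the regret budget.

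## 1 Introduction

A hospital that forecasts a patient's length of stay needs to know how far off the forecast may be. Conformal prediction [19] answers this question for exchangeable data. Online conformal prediction (OCP) [11] drops exchangeability and asks that a $1-\alpha$ fraction of the intervals issued over time contain their labels. Because an overall average can hide poor service to a subpopulation, group-conditional OCP (G-OCP) imposes this requirement within each of $k$ intersecting groups.

Bharti et al. [8, Theorem 4.1] proved that their parameter-free algorithm POGO miscovers a group seen $T_j$ times on $\alpha T_j\pm\tilde O(1+\sqrt{\alpha(1-\alpha)T_j})$ occasions. This bound scales with the size of the group, so it protects rare groups. It does not use a common feature of applications, however: there may be many groups, while each sample lies in few of them. In the intensive-care experiment of [8], for example, each patient lies in three groups.

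We ask how far the guarantee can be strengthened under bounded overlap without giving it up for any group. The answer is governed by

$$
\mathcal R_s(N,m,K)=\sqrt N\,\min_{a\in\{1,\dots,s\}}\left(\frac{K\,m^{s-a}}{\sqrt N}\right)^{3^{1-a}}. \tag{1}
$$

Here $N$ stands for $\alpha(1-\alpha)T$, $m$ for the number of groups, and $N/K$ for the permitted regret. The function $\mathcal R_s$ is nondecreasing in each argument. Taking $a=1$ and $a=s$ gives

$$
\mathcal R_s(N,m,1)\le\min\{m^{s-1},N^{\gamma_s}\},\qquad \gamma_s=\tfrac12\left(1-3^{1-s}\right)<\tfrac12 .
$$

**Contributions.**

1. We introduce **Ca**pped **Po**rtfolios (CAPO), which needs no learning rate, horizon or bound on the scores. On every stream, including streams with soft memberships, its guarantee is at least as good as POGO's in order. Under overlap $s$, it replaces $\sqrt{\alpha(1-\alpha)T_j}$ by the minimum of this quantity and (1), up to logarithms (Theorem 4.1).
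2. We bound CAPO's quantile-loss regret against every radius that is linear in the group memberships. For bounded scores, the average regret vanishes.
3. We prove a matching lower bound for each group size and regret budget (Theorem 5.1). It identifies, up to logarithms, the groups for which POGO's bound can be improved and the extent of the improvement.

### 1.1 Related Work

Our results connect three lines of research.

**Online conformal prediction.** Adaptive Conformal Inference (ACI) [11] obtains marginal coverage by subgradient descent on the quantile loss. Podkopaev et al. [16] removed the step size using coin betting [15]. Liu et al. [14] sharpened the dependence on $\alpha$ using universal portfolios [9], and related coverage to linearized regret. The efficiency cost of enforcing marginal coverage is studied in [12, 13].

**Group-conditional coverage.** Bastani et al. [7] gave online guarantees for intersecting groups. GCACI [17], analyzed concurrently in [3], runs subgradient descent on a linear radius and has a square-root guarantee. A revised version of [8] reports that a normalized variant, N-GCACI, has cumulative error $O(2^k)$ for bounded scores and a fixed learning rate. POGO [8] is the closest work to ours, and we use its wealth processes unchanged as one component.

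**Online vector balancing.** An algorithm that could dictate each coverage outcome would be playing Spencer's balancing game [18]. For a finite set of vectors, Bárány [6] determined the horizon-independent value of this game, and Czerwiński et al. [10] showed that the greedy rule stays bounded. For vectors $e_i-e_j$ in $\mathbb R^k$, the value is $\Theta(\min\{k,T^{1/3}\})$. The lower bound is due to Ajtai et al. [1] and the upper bound to Bansal et al. [5]. This agrees with (1) at $s=2$.

For $s$-sparse vectors, Wengiel [20] constructed forcing strategies with exponent $(2^{s-1}-1)/(2^s-1)$, and showed that greedy does not beat the square-root order for signed vectors when $s\ge3$. We know of no published adversarial upper bound below the square-root order for $s\ge3$ that is uniform in $k$. Our lower bound uses mixed-radix coefficients, as [20] does. Its exponent $\gamma_s$ is strictly larger for $s\ge3$ because it exploits the guarantee owed to rare groups. Randomized algorithms can balance much better on streams fixed in advance [2], a restriction that neither [8] nor this paper makes.

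## 2 Problem Setting

At time $t$, the learner sees features $X_t$ and a point prediction $\hat Y_t$. It outputs a radius $\tau_t$, meaning the interval $[\hat Y_t-\tau_t,\hat Y_t+\tau_t]$, which is empty if $\tau_t<0$. It then sees the score $S_t=|Y_t-\hat Y_t|$. The stream is arbitrary. Throughout,

$$
v=\alpha(1-\alpha),\qquad Z_t=\mathbf 1\{S_t\le\tau_t\}-(1-\alpha)\in\{\alpha,\alpha-1\},\qquad S_t^*=\max\{0,S_1,\dots,S_t\}.
$$

**Group-conditional OCP.** The features determine a membership vector $\mathbf c_t\in[0,1]^k$. Group $j$ is *active* at time $t$ if $c_{t,j}>0$. Define

$$
n_{t,j}=\sum_{i\le t}c_{i,j},\qquad T_j=n_{T,j},\qquad G_{T,j}=\sum_{t\le T}Z_tc_{t,j},\qquad \mathsf{MisCov}_T(j)=\frac{|G_{T,j}|}{T_j}.
$$

**Overlap.** Fix an integer $s\ge1$. A round is *regular* if $\mathbf c_t\in\{0,1\}^k$ has between $1$ and $s$ ones. Let $F_j$ be the sum of $c_{t,j}$ over the irregular rounds $t\le T$. If the groups are binary and no point lies in more than $s$ of them, then $F_j=0$. Like $k$, the number $s$ is read off from the definition of the groups.

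**Regret.** Coverage alone can be met by uninformative intervals. We therefore also track the quantile loss $l(\tau,S)=\max\{(1-\alpha)(S-\tau),\alpha(\tau-S)\}$, through

$$
\mathsf{Reg}_T(\mathbf u)=\sum_{t\le T}\big[l(\tau_t,S_t)-l(\langle\mathbf u,\mathbf c_t\rangle,S_t)\big],\qquad \mathbf u\in\mathbb R^k .
$$

## 3 Group Coverage via Portfolio Optimization

POGO gives each group a universal portfolio. Let $\mu$ be the $\mathrm{Beta}(\frac12,\frac12)$ law. When portfolio $j$ is fed gradients $g_{t,j}\in[\alpha-1,\alpha]$, its wealth and its bet are

$$
W_{t,j}=\frac1k\int\prod_{i\le t}\Big(1-\frac{\lambda-\alpha}{v}g_{i,j}\Big)d\mu(\lambda),\qquad
\theta_{t,j}=\frac1k\int\frac{\lambda-\alpha}{v}\prod_{i<t}\Big(1-\frac{\lambda-\alpha}{v}g_{i,j}\Big)d\mu(\lambda). \tag{2}
$$

Thus $W_{0,j}=1/k$ and $W_{t,j}=W_{t-1,j}-\theta_{t,j}g_{t,j}\ge0$. The following lemma is the only external result that our two theorems need.

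**Lemma 3.1** ([8, Lemma B.1 and Eqs. (21)–(23), (39)–(43)]). *Let $g_{t,j}=Z_ta_t$ for any $a_t\in[0,1]$ and $Z_t\in\{\alpha,\alpha-1\}$. If $W_{T,j}\le w$ with $w\ge1$, and $u=\ln(kw)+\frac12\ln(\pi(T+1))$, then*

$$
\Big|\sum_{t\le T}g_{t,j}\Big|\le u+\sqrt{2uv\textstyle\sum_{t\le T}a_t}.
$$

POGO plays $\tau_t=\langle\boldsymbol\theta_t,\mathbf c_t\rangle$ and feeds $g_{t,j}=Z_tc_{t,j}$. For $S_t\le Dt^q$, its guarantee is

$$
\mathsf{MisCov}_T(j)\le\frac{U_T(k)+\sqrt{2vT_jU_T(k)}}{T_j}, \tag{3}
$$

where $U_T(k)=\ln\big(1+(1-\alpha)\frac{D(T+1)^{q+1}}{q+1}\big)+\frac12\ln(\pi(T+1))+\ln k$.

## 4 Faster Group Coverage via Capped Portfolios

In each regular round, CAPO splits the active groups into the more frequent *heavy* groups and the remaining *light* groups. The light groups bet with their own portfolios. The heavy groups act jointly through a *cell*, which is an account attached to their intersection.

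A cell's error is kept small by a slow leak into a *debt*. The debt is occasionally repaid by deliberately covering or miscovering a sample. A repayment disturbs the light groups of that round, so each group carries a *price* that rises when it is disturbed. The hyperbolic-cosine potential used for the cells goes back to [18], and exponential prices come from online admission control [4].

### 4.1 Group Online Conformal via CAPO

Write $\lceil x\rceil_2$ for the least power of two that is at least $x\ge1$. Put

$$
w_t=1+t+\sum_{i\le t}S_i,\qquad L_t=\big\lceil\log_2(16kw_{t-1})\big\rceil_2 .
$$

An optional exponent $\delta\in[0,\frac12]$ selects a point on the coverage–regret tradeoff. Its default value is $0$.

**Phases.** A regular round $t$ belongs to the *phase* $(H,L)$ given by

$$
H=\Big\lceil\min\big\{t,\ k\min_{j\text{ active}}n_{t,j}\big\}\Big\rceil_2,\qquad L=L_t .
$$

The rounds of a phase need not be consecutive. The *load* $\rho_{t,j}$ is the larger of $H/k$ and the number of rounds of this phase, up to and including $t$, in which $j$ is active.

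**The cut.** List the active groups $j_1,\dots,j_h$ by nonincreasing load, breaking ties by index. Set $d_i=v\rho_{t,j_i}$, $m_i=3sH/\rho_{t,j_i}$ and $d_{h+1}=0$. Define

$$
\mathrm{cost}(0)=\frac{\sqrt{d_1}}{L^3},\qquad \beta_r=\max\big\{H^\delta,\sqrt{d_{r+1}}\big\},\qquad \mathrm{cost}(r)=\beta_r\prod_{i=2}^rm_i\quad(1\le r\le h). \tag{4}
$$

Let $r$ be the smallest minimizer of the cost. The heavy set is $A=\{j_1,\dots,j_r\}$, and the other active groups form the light set $J$. If $r\ge1$, the round uses the cell indexed by $(H,L,A,b)$, where $b=\lceil L\beta_r\rceil_2$ is its *width*. If $r=0$, or if the round is irregular, all active groups are light and no cell is used.

Informally, $\beta_r$ is the smallest cell error whose upkeep the light groups can afford. The product in (4) estimates the number of cells that share the most frequent group.

---

**Algorithm 1** Capped Portfolios: CAPO

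**Input:** level $\alpha$, overlap $s$, and optionally $\delta$.

**Initialize:** the portfolios (2) and prices $\psi_j=1$. Every cell starts with balance $x=0$ and debt $y=0$.

**For** $t=1,2,\dots$, observe $\mathbf c_t$, determine $J$ and the cell (if any), and carry out one of the following.

**Repayment round**, if there is a cell and it satisfies $|y|\ge1$ and $e^{|y|}\ge3\sum_{j\in J}\psi_j$:

1. Output $\tau_t=-1$ if $y>0$, and $\tau_t=1+2S^*_{t-1}$ if $y<0$. Observe $S_t$.
2. The repayment *succeeds* if $yZ_t<0$. In that case set $y\leftarrow y+Z_t$, and $\psi_j\leftarrow\psi_je^{|Z_t|}$ for $j\in J$.
3. Feed $0$ to every portfolio.

**Betting round**, otherwise:

1. If there is no cell, put $\theta=0$. If there is one, let $\varepsilon_t=v/b$ and do the following in order.
   - Subtract $\operatorname{sign}(x)\min\{|x|,\varepsilon_t\}$ from $x$ and add the same amount to $y$.
   - Set $\psi_j\leftarrow\psi_je^{-4\varepsilon_t}$ for $j\in J$.
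   - Put $\theta=\cosh\frac{x+\alpha-1}{b}-\cosh\frac{x+\alpha}{b}$.
2. Output $\tau_t=\theta+\sum_{j\in J}\theta_{t,j}c_{t,j}$. Observe $S_t$.
3. If there is a cell, set $x\leftarrow x+Z_t$. Feed $Z_tc_{t,j}$ to the portfolios $j\in J$ and $0$ to the others.

---

**Theorem 4.1** (CAPO coverage and regret guarantee). *Let $\alpha\in(0,1)$ and $\delta\in[0,\frac12]$, and run Algorithm 1 on any stream. For $T\ge1$ and a group $j$ with $T_j>0$, define $\bar T_j=\min\{T,kT_j\}$ and*

$$
U=\ln(kw_T)+\tfrac12\ln(\pi(T+1)),\qquad R_j=\mathcal R_s\big(6sv\bar T_j,\ 3sk,\ (2\bar T_j)^\delta\big),
$$

$$
V_j=\min\big\{vT_j,\ vF_j+2L_T^7R_j^2\big\}.
$$

*Then*

$$
\mathsf{MisCov}_T(j)\le\frac{4U+\sqrt{2V_jU}+120\sqrt{V_j}}{T_j}. \tag{5}
$$

*Moreover, for an absolute constant $C$ and all $\mathbf u\in\mathbb R^k$,*

$$
\mathsf{Reg}_T(\mathbf u)\le1+C(1+S_T^*)\frac{vT^{1-\delta}}{\ln(2T)}+\sum_{j=1}^k|u_j|\,|G_{T,j}|, \tag{6}
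$$

*and at most $CT^{1-\delta}/\ln(2T)+\log_2(1+S_T^*)$ of the first $T$ rounds are repayment rounds.*

To compare (5) with (3), suppose that $S_t\le Dt^q$. Then $U\le U_T(k)+\ln\frac{1+D}{(1-\alpha)D}$ and $L_T=O(U)$. Since $V_j\le vT_j$, the order of (5) is never worse than that of (3), and the leading constant $\sqrt2$ is the same. For binary groups of overlap $s$ and $\delta=0$, we also obtain

$$
\mathsf{MisCov}_T(j)=O\!\left(\frac{U+U^4\,\big(s\alpha(1-\alpha)T\big)^{\gamma_s}}{T_j}\right).
$$

Table 1: Bounds on $T_j\cdot\mathsf{MisCov}_T(j)$ for binary groups, with $\alpha$ and $s$ fixed and logarithms omitted. The first two rows use a learning rate $\eta$ and scores in $[0,1]$.

| Method | Parameter-free | Bound |
|---|---|---|
| GCACI [17] | ✗ | $\sqrt{T(k+1/\eta)}$ |
| ACI [11] on each membership pattern | ✗ | $k^{s-1}(1+1/\eta)$ |
| POGO [8] | ✓ | $\sqrt{T_j}$ |
| CAPO ($\delta=0$) | ✓ | $\min\{\sqrt{T_j},\ \mathcal R_s(T,k,1)\}$ |

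The following comparisons take $\alpha$ and $s$ fixed and $T_j\asymp T$.

**Fixed $k$.** With $\delta=0$, CAPO has coverage error $\tilde O(1/T)$, whereas (3) gives $\tilde O(T^{-1/2})$.

**Growing $k$.** If $s\ge2$ and $k=T^\sigma$ with $\sigma>1/(2s-1)$, the terms $a=2$ and $a=s$ of (1) show that CAPO improves polynomially on every other row of Table 1. For three attributes,

$$
\mathcal R_3(T,k,1)=\min\{k^2,\ (kT)^{1/3},\ T^{4/9}\}.
$$

At $k=T^{1/4}$, the best of the other rows gives coverage error $T^{-1/2}$, and CAPO gives $T^{-7/12}$.

**Varying the regret budget.** For bounded scores and bounded $\|\mathbf u\|_1$, CAPO has regret $\tilde O(T^{1-\delta})$ and coverage error $\tilde O\big(T^{-1/2-(1/2-\delta)3^{1-s}}\big)$. Every $\delta<\frac12$ therefore beats the square-root rate. The price is a regret bound above $\sqrt T$, which Theorem 5.1 shows to be unavoidable.

### 4.2 Alternative Naive Approaches

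One might hope that a finer analysis of POGO would suffice. It does not. Let one fixed group be the only active group in every round, let $S_t=1$, and write $G_t$ for its cumulative error. Suppose that $|G_{t-1}|\le\sqrt{v(t-1)}$. Bounding the integrand in (2) by its maximum, and the Bernoulli KL divergence by $\chi^2$, gives $W_{t-1}\le\exp\big(G_{t-1}^2/(v(t-1))\big)\le e$. POGO's radius is then $W_{t-1}(\frac12-\alpha-G_{t-1})/(vt)$, which is below $1$ for large $t$. If $|G_t|\le\sqrt{vt}$ held for all large $t$, POGO would eventually miscover in every round, a contradiction. Hence its error exceeds $\sqrt{v/t}$ infinitely often.

Another option is to run a marginal method on each membership pattern, in the spirit of Bárány's strategy [6]. A group can contain of order $k^{s-1}$ patterns, whose errors add, so the resulting bound is vacuous for large $k$. POGO and this approach correspond to the two extreme cuts $r=0$ and $r=h$. The improvement over both comes from the intermediate cuts.

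## 5 Optimality

Consider the feature space $\{0,\dots,m-1\}^s$, with one group for each value of each attribute. There are $k=sm$ groups, and every round is regular.

**Theorem 5.1** (Lower bound). *Let $s\ge2$, $m\ge8$ and $n\le T\le mn$ be integers with $vn\ge1$, and let $\Lambda,K\ge1$. Suppose that a deterministic algorithm satisfies the following on every stream of length $T$ with scores in $\{0,1\}$:*

1. *$|G_{T,j}|\le\Lambda\big(1+\sqrt{vT_j}\big)$ for every group $j$;*
2. *if $K>1$, then $\mathsf{Reg}_T(\mathbf 0)\le vT/K$.*

*Then there are such a stream, a time $t\le T$ and a group $j$ with $n_{t,j}\le n$ for which*

$$
|G_{t,j}|\ge\frac{\min\{\sqrt{vn},\ \mathcal R_s(vT,m,K)\}}{1200\,s\Lambda}.
$$

Every strengthening of (3), including (5), implies the first condition with $\Lambda=O(\ln kT)$. For $K=1$, nothing is assumed about regret or about the form of the radii. By (6), CAPO meets the second condition with $K\asymp T^\delta$ whenever $vT^{1-\delta}\ge1$.

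For a group size $n$, apply the theorem at horizon $\min\{T,mn\}$. The result matches (5) up to $O(\ln^5kT)$ and a factor depending only on $s$. Thus the square-root bound cannot be improved for groups with $\sqrt{vT_j}$ below the cap $\mathcal R_s$, and the cap is optimal for larger groups.

Both structural assumptions are needed for a polynomial improvement. If $m\ge\sqrt{vT}$ and $3^{s-1}\ge\ln(vT)$, then $\mathcal R_s(vT,m,1)\ge\sqrt{vT/e}$, so the square-root rate returns at overlap about $\log_3\ln T$. Two soft groups already force that rate (Remark A.1).

## 6 Conclusion

Under bounded overlap, POGO's guarantee can be kept for every group while the cumulative error of large groups is capped at (1), and no smaller cap is possible up to logarithms. The gain is asymptotic. We have not optimized constants or logarithms, CAPO coincides with POGO until some load exceeds $L^6/v$, and we report no experiments. Determining the exact logarithmic factors and designing a variant that gains at moderate horizons remain open.

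## A Proofs

### A.1 Proof of Theorem 4.1

Only rounds $t\le T$ are considered. Sums involving $\varepsilon_t$ or the width $b_t$ run over betting rounds that use a cell.

**Step 1: Phases.** We use three facts.

- (P1) At most $2H$ regular rounds have a given value of $H$. In such a round, either $t\le H$ or some active group has $n_{t,j}\le H/k$. The latter happens at most $H/k$ times for each group.
- (P2) If $j$ is active in a round of phase $(H,L)$, then $H<2\bar T_j\le2kT_j$.
- (P3) Since $w_{t-1}\ge t>H/2$, we have $L\ge4$ and $L\ge\log_2(8H)$. In particular, at most $L$ phases share a given $L$. Also $b\ge4$ and $\varepsilon_t\le1/16$.

By (P1), loads lie in $[H/k,2H]$. Hence $m_i\in[1,3sk]$, and $d_i=3svH/m_i$. Lemma B.2, (P2) and the monotonicity of $\mathcal R_s$ show that the chosen cut satisfies

$$
\mathrm{cost}(r)\le\mathcal R_s(3svH,3sk,H^\delta)\le R_j\qquad\text{for every active }j. \tag{7}
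$$

**Step 2: Wealth.** Let

$$
\Phi_t=\sum_jW_{t,j}+\sum_{\text{cells}}\big(\cosh(x/b)-1\big),
$$

evaluated after round $t$. Every summand is nonnegative, and $\Phi_0=1$. Repayment rounds leave $\Phi$ unchanged. In a betting round, Lemma B.1 and the wealth recursion give

$$
\Phi_t\le\Phi_{t-1}-\tau_tZ_t+2v/b_t^2, \tag{8}
$$

where the last term is absent if there is no cell.

If the round covers, then $\tau_t\ge0$ and $-\tau_tZ_t\le0$. Otherwise $-\tau_tZ_t=(1-\alpha)\tau_t\le S_t$. Hence $\Phi_t\le w_t$ for all $t$. It follows that

$$
W_{T,j}\le w_T,\qquad\text{and}\qquad |x|\le b\ln(4w_{t-1})\le bL_t\ \text{ for every cell just before round }t. \tag{9}
$$

**Step 3: Debts and prices.** Let $\Psi_t=\sum_j\psi_j+\sum_{\text{cells}}(e^{|y|}-1)$, so that $\Psi_0=k$. We claim that $\Psi_t\le\Psi_{t-1}+1$. Rounds without a cell and failed repayments leave $\Psi$ unchanged. For the other rounds, let $y$ and $\psi=\sum_{j\in J}\psi_j$ denote the values before the round.

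*Case 1: a successful repayment.* Put $z=|Z_t|\le1\le|y|$. The absolute debt decreases by exactly $z$, so $\Psi$ changes by $(1-e^{-z})(e^z\psi-e^{|y|})\le0$.

*Case 2: a betting round with $|y|\ge1$.* Here $e^{|y|}<3\psi$. With $\varepsilon=\varepsilon_t\le1/16$, the change is at most

$$
\psi\big[3(e^\varepsilon-1)-(1-e^{-4\varepsilon})\big]\le\psi\big[3\varepsilon+3\varepsilon^2-4\varepsilon+8\varepsilon^2\big]\le0.
$$

*Case 3: a betting round with $|y|<1$.* The change is at most $e(e^{1/16}-1)<1$.

Therefore $\Psi_t\le k+t$. Just before round $t$, every cell thus satisfies

$$
|y|\le\ln(k+t)\le L_t-1. \tag{10}
$$

Taking the logarithm of $\psi_j\le k+T$ also gives

$$
\sum_{\substack{\text{successful repayments}\\ j\text{ light}}}|Z_t|\le\ln(k+T)+4\sum_{t:\ j\text{ light}}\varepsilon_t. \tag{11}
$$

**Step 4: Light rounds of one phase.** Fix $j$ and a phase $\varphi=(H,L)$ in which $j$ is active at least once. For each group $g$, let $\rho_g$ be its load at the last round of this phase. Put

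$$
E_\varphi=\min\{v\rho_j,\ L^6R_j^2\}.
$$

Suppose that $j$ is light at its $i$-th appearance in the phase, at time $t$. Then $vi\le v\rho_{t,j}\le d_{r+1}$. By (4), we have $\sqrt{d_{r+1}}\le L^3\,\mathrm{cost}(r)$ both for $r=0$ and for $r\ge1$. So (7) yields $vi\le E_\varphi$. If the round uses a cell, then $b\ge L\sqrt{vi}$. Consequently,

$$
\#\{t\in\varphi:\ j\text{ light}\}\le\frac{E_\varphi}{v},\qquad
\sum_{t\in\varphi:\ j\text{ light}}\varepsilon_t\le\frac1L\sum_{i\le E_\varphi/v}\sqrt{\frac vi}\le\frac{2\sqrt{E_\varphi}}L. \tag{12}
$$

**Step 5: Heavy rounds of one phase.** For any cell, $x+y$ equals the sum of $Z_t$ over its betting rounds and successful repayments. Apply (9) and (10) just before its last use, which changes $x+y$ by at most $1$. At time $T$, a cell of phase $\varphi$ therefore has $|x+y|\le bL+L\le2bL$.

Put $p_g=\rho_g/(3sH)$. By (P1), $\sum_g\rho_g\le2sH+H$, so $\sum_gp_g\le1$. Suppose that $j=j_i$ is heavy in some round of the phase. In that round,

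$$
\beta_r\prod_{i'\le r,\ i'\ne i}m_{i'}=\mathrm{cost}(r)\,\frac{d_i}{d_1}\le\min\Big\{R_j,\ \frac{\sqrt{d_i}}{L^3}\Big\}\le\frac{\sqrt{E_\varphi}}{L^3}.
$$

The first inequality uses (7), $\mathrm{cost}(r)\le\mathrm{cost}(0)$ and $d_i\le d_1$. Loads do not decrease within a phase, so $1/m_{i'}\le p_{j_{i'}}$. The cell of this round thus has width

$$
b<2L\beta_r\le\frac{2\sqrt{E_\varphi}}{L^2}\prod_{g\in A\setminus\{j\}}p_g .
$$

For a fixed $A$, the widths in use are distinct powers of two, so their sum is at most twice this bound. Moreover,

$$
\sum_{A\ni j}\ \prod_{g\in A\setminus\{j\}}p_g\le\prod_g(1+p_g)\le e.
$$

We conclude that

$$
\sum_{\text{cells of }\varphi\text{ with }j\in A}|x+y|\le\frac{8e\sqrt{E_\varphi}}L. \tag{13}
$$

**Step 6: Summing over phases.** Fix $L$. By (P2), the values $H/k$ of the phases in which $j$ is active sum to at most $4T_j$. The final loads of $j$ in these phases therefore sum to at most $5T_j$. With (P3), this gives

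$$
\sum_HE_{(H,L)}\le\min\{5vT_j,\ L^7R_j^2\}\le5V_j .
$$

The values of $L$ are powers of two in $[4,L_T]$. Summing over them, with the Cauchy–Schwarz inequality over $H$ for the second bound, we obtain

$$
\sum_\varphi E_\varphi\le2L_T^7R_j^2,\qquad \sum_\varphi\frac{\sqrt{E_\varphi}}L\le\sum_{L=4,8,\dots}\sqrt{\frac{5V_j}L}\le4\sqrt{V_j}. \tag{14}
$$

**Step 7: Coverage.** Split the rounds in which $j$ is active into four classes, and bound the absolute contribution of each to $G_{T,j}$.

1. *Betting rounds with $j$ light.* These are the rounds fed to portfolio $j$. By (12) and (14), their total membership mass is at most $V_j/v$. By (9) and Lemma 3.1, they contribute at most $U+\sqrt{2V_jU}$.
2. *Successful repayments with $j$ light.* By (11), (12) and (14), they contribute at most $\ln(k+T)+32\sqrt{V_j}\le U+32\sqrt{V_j}$.
3. *Betting rounds and successful repayments with $j$ heavy.* By (13) and (14), they contribute at most $32e\sqrt{V_j}$.
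4. *Failed repayments.* The radius $-1$ always miscovers, so a failure requires $S_t>1+2S^*_{t-1}$. This at least doubles $1+S^*$. There are thus at most $\log_2(1+S_T^*)\le2U$ failures, each contributing at most $1$.

Since $32(1+e)<120$, adding the four bounds proves (5).

**Step 8: Regret.** Because $Z_t$ is a subgradient of $l(\cdot,S_t)$ at $\tau_t$,

$$
\mathsf{Reg}_T(\mathbf u)\le\sum_t\tau_tZ_t-\sum_ju_jG_{T,j}.
$$

By (8) and $\Phi_T\ge0$, betting rounds contribute at most $1+\sum_t\varepsilon_t$ to the first sum. Failed repayments contribute negatively, and a successful one contributes at most $(1+2S_T^*)|Z_t|$.

A successful repayment lowers an absolute debt by $|Z_t|$, while a betting round raises one by at most $\varepsilon_t$. So the sum of $|Z_t|$ over successful repayments is at most $\sum_t\varepsilon_t$. Since $|Z_t|\ge v$, their number is at most $\sum_t\varepsilon_t/v$.

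Finally, (P1), (P3) and $b\ge LH^\delta$ give

$$
\frac1v\sum_t\varepsilon_t\le\sum_{H=1,2,4,\dots;\ H<2T}\frac{2H^{1-\delta}}{\log_2(8H)}=O\Big(\frac{T^{1-\delta}}{\ln(2T)}\Big),
$$

because consecutive terms grow by a factor of at least $3\sqrt2/4>1$. This proves (6) and the bound on the number of repayment rounds. ∎

### A.2 Proof of Theorem 5.1

Put

$$
N=vT,\quad R=\min\{\sqrt{vn},\ \mathcal R_s(N,m,K)\},\quad B=\frac R{1200s\Lambda},\quad \kappa=\min\Big\{\frac K{48},B\Big\},\quad Q=\Big\lceil\frac{8B}\kappa\Big\rceil\le\frac{9B}\kappa .
$$

The adversary will write the running error of a group of the first attribute, rounded to one of $Q$ labels, into the other attributes.

**Step 1: Radices.** Let $M=8\lceil N/R^2\rceil\le16N/R^2$ and $P_1=1$. For $r=2,\dots,s$, let

$$
m_r=\min\big\{m,\ MP_{r-1}^2,\ \lceil Q/P_{r-1}\rceil\big\},\qquad P_r=P_{r-1}m_r .
$$

If $P_{r-1}\ge Q$ then $m_r=1$, and otherwise $P_r<Q+P_{r-1}<2Q$. Hence $P_s<2Q$.

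We claim that $P_s\ge Q$. If $\kappa=B$, then $Q=8=m_2$. Otherwise $Q\le432B/K\le R/K$. Suppose in this case that $P_s<Q$. Then the third entry never attains the minimum defining $m_r$. Since $P_r$ is nondecreasing, there is an $a\in\{1,\dots,s\}$ such that $m_r=MP_{r-1}^2$ for $2\le r\le a$ and $m_r=m$ for $r>a$.

Write $\nu=3^{a-1}$. By (1), we have $(R/\sqrt N)^\nu\le Km^{s-a}/\sqrt N$. Therefore

$$
P_s=M^{(\nu-1)/2}m^{s-a}\ge(\sqrt N/R)^{\nu-1}m^{s-a}\ge R/K\ge Q,
$$

a contradiction. This proves the claim. In both cases we also have $m_r\le Q\le8N$.

Every label $y\in\{0,\dots,Q-1\}$ now has an expansion $y=\sum_{r=2}^sy^{(r)}P_s/P_r$ with integer digits $0\le y^{(r)}<m_r$.

**Step 2: The stream.** Divide time into $\ell=\lceil T/n\rceil\le m$ consecutive *segments* of length at most $n$. The first attribute is constant on each segment and differs between segments. The running sum $x$ of $Z_t$ within a segment is then the cumulative error of a group seen at most $n$ times. If $|x|\ge B$ ever holds, we complete the stream arbitrarily and are done. Assume for a contradiction that $|x|<B$ throughout the following construction.

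Divide each segment into *blocks*. A block ends as soon as the sum of $Z_t$ over it has absolute value at least $\kappa$, or when the segment ends. Let $x_i$ be the value of $x$ at the start of block $i$, and let $\Delta_i$ be the sum of $Z_t$ over the block. Throughout block $i$, attributes $2,\dots,s$ are the digits of the label

$$
y_i=\big\lfloor4(x_i+B)/\kappa\big\rfloor\in\{0,\dots,Q-1\}.
$$

In round $t$, let $z_t\in(-\kappa,\kappa)$ be the sum of $Z$ over the earlier rounds of the current block. Put $\xi_t=\frac12-\frac{z_t}{2\kappa}\in(0,1)$. Set $S_t=0$ if $\tau_t\ge\xi_t$, and $S_t=1$ otherwise. As the algorithm is deterministic, this defines a fixed stream. Round $t$ covers exactly when $\tau_t\ge\xi_t$.

From $\ell\le2N/(vn)$, $B\le\sqrt{vn}/10$ and $vn\ge1$, we get

$$
\Big|\sum_tZ_t\Big|\le\ell B\le N/5,\qquad \ell B^2\le N/50. \tag{15}
$$

**Step 3: The block sums are large.** Both possible values of $Z_t$ satisfy $Z_t^2=v+(2\alpha-1)Z_t$ and $|Z_t|=2v+(2\alpha-1)Z_t$. By (15), $\sum_tZ_t^2\ge4N/5$ and $\sum_t|Z_t|\le3N$.

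Let $\Gamma=\sum_tZ_t\xi_t$, so that $\Gamma\le3N$. For both outcomes of a round,

$$
l(\tau_t,S_t)-l(0,S_t)=Z_t\tau_t\ge Z_t\xi_t .
$$

Hence $\Gamma\le\mathsf{Reg}_T(\mathbf 0)$ as well. It follows that $\Gamma\le3N/K$, whether $K=1$ or $K>1$.

Expanding squares within blocks gives $\sum_i\Delta_i^2=\sum_tZ_t^2+2\sum_tZ_tz_t$. Since $2z_t=2\kappa-4\kappa\xi_t$,

$$
\sum_i\Delta_i^2=\sum_tZ_t^2+2\kappa\sum_tZ_t-4\kappa\Gamma\ge\frac{4N}5-\frac N{25}-\frac N4\ge\frac N2 .
$$

**Step 4: The errors correlate with the labels.** Expanding squares within segments gives

$$
\sum_i\Delta_ix_i\le\tfrac12\ell B^2-\tfrac12\sum_i\Delta_i^2 .
$$

Write $\kappa y_i/4=x_i+B-e_i$ with $0\le e_i<\kappa/4$. All but at most $\ell$ blocks have $|\Delta_i|\ge\kappa$, so $\sum_i|\Delta_i|e_i\le\frac14\sum_i\Delta_i^2+\frac14\ell\kappa^2$. Also $B|\sum_i\Delta_i|\le\ell B^2$. Therefore

$$
\frac\kappa4\sum_i\Delta_iy_i\le-\frac14\sum_i\Delta_i^2+2\ell B^2\le-\frac N{16},
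\qquad\text{so}\qquad\Big|\sum_i\Delta_iy_i\Big|\ge\frac N{4\kappa}. \tag{16}
$$

**Step 5: The guarantee for rare groups forbids this.** Let $(r,g)$ be the group on which attribute $r$ equals $g$. For a fixed $r\ge2$, the sizes of these groups sum to $T$. The first hypothesis, the Cauchy–Schwarz inequality, $m_r\le8N$ and $m_r\le MP_{r-1}^2$ give

$$
\sum_{g<m_r}|G_{T,(r,g)}|\le\Lambda\big(m_r+\sqrt{m_rN}\big)\le4\Lambda\sqrt{m_rN}\le\frac{16\Lambda NP_{r-1}}R .
$$

Expanding each label into its digits and using $P_s<2Q\le18B/\kappa$, we obtain

$$
\Big|\sum_i\Delta_iy_i\Big|=\Big|\sum_{r=2}^s\frac{P_s}{P_r}\sum_{g<m_r}g\,G_{T,(r,g)}\Big|
\le\sum_{r=2}^s\frac{P_s}{P_{r-1}}\sum_{g<m_r}|G_{T,(r,g)}|
\le\frac{288\,s\Lambda BN}{\kappa R}=\frac{0.24\,N}\kappa .
$$

This contradicts (16). ∎

**Remark A.1** (Soft groups). With $K=1$, Steps 2–4 use only $vn\ge1$ and $B\le\sqrt{vn}/10$. They do not depend on how the labels are encoded. Take $n=T$ and $B=\sqrt N/10$, and use the soft membership vector $(1,y_i/Q)$ in block $i$. Either the first group's error reaches $B$, or (16) gives $|G_{T,2}|\ge N/(4\kappa Q)\ge N/(36B)>B$. So with two soft groups and $vT\ge1$, every deterministic algorithm can be forced to cumulative error at least $\sqrt{vT}/10$ by time $T$.

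## B Useful Lemmas and Inequalities

### B.1 One betting step of a cell

**Lemma B.1.** *Let $b\ge1$ and $x\in\mathbb R$. Put $x'=x-\operatorname{sign}(x)\min\{|x|,v/b\}$ and $\theta=\cosh\frac{x'+\alpha-1}b-\cosh\frac{x'+\alpha}b$. Then, for both $Z\in\{\alpha,\alpha-1\}$,*

$$
\cosh\frac{x'+Z}b\le\cosh\frac xb-\theta Z+\frac{2v}{b^2}.
$$

*Proof.* Let $I=(1-\alpha)\cosh\frac{x'+\alpha}b+\alpha\cosh\frac{x'+\alpha-1}b$. Substituting each value of $Z$ shows that the left-hand side equals $I-\theta Z$.

Put $\zeta=v/b^2\le1/4$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
(1-\alpha)e^{\pm\alpha/b}+\alpha e^{\pm(\alpha-1)/b}\le1+\zeta\le e^\zeta .
$$

Thus $I\le e^\zeta\cosh(x'/b)$. If $|x|\le v/b$, then $x'=0$ and $I\le1+2\zeta\le\cosh(x/b)+2\zeta$. Otherwise $|x'|/b=|x|/b-\zeta$, and

$$
I\le\tfrac12e^{|x|/b}+\tfrac12e^{2\zeta}e^{-|x|/b}\le\cosh(x/b)+\tfrac12(e^{2\zeta}-1)\le\cosh(x/b)+2\zeta. \qquad∎
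$$

### B.2 Existence of a cheap cut

**Lemma B.2.** *Let $N>0$, $m,K\ge1$, $1\le h\le s$ and $m_1,\dots,m_h\in[1,m]$. Put $d_i=N/m_i$, $d_{h+1}=0$ and $P_r=\prod_{i=2}^rm_i$. Then*

$$
\min\Big\{\sqrt{d_1},\ \min_{1\le r\le h}P_r\max\{K,\sqrt{d_{r+1}}\}\Big\}\le\mathcal R_s(N,m,K).
$$

*Proof.* Let $a$ attain the minimum in (1), and write $R=\mathcal R_s(N,m,K)$ and $\nu=3^{a-1}$. If $R\ge\sqrt N$, then $\sqrt{d_1}\le R$ and we are done. Otherwise $M=N/R^2>1$. Define the nondecreasing sequence

$$
Q_r=M^{(3^{r-1}-1)/2}\quad(r\le a),\qquad Q_r=Q_a\,m^{r-a}\quad(r>a).
$$

By (1), we have $M^{\nu/2}=\sqrt N/(Km^{s-a})$. Hence $KQ_s=\sqrt{N/M}=R$.

Suppose that $P_r\max\{K,\sqrt{d_{r+1}}\}>R$ for all $r\le h$. We have $P_1=Q_1=1$. Whenever $r\le h$ and $P_r\le Q_r$, we get $KP_r\le R$, and therefore $P_r\sqrt{d_{r+1}}>R$. This forces $r<h$ and $m_{r+1}<MP_r^2$.

If $r<a$, it follows that $P_{r+1}\le MQ_r^3=Q_{r+1}$. If $r\ge a$, then $P_{r+1}\le mQ_r=Q_{r+1}$. By induction $P_h\le Q_h$, which forces $h<h$, a contradiction. ∎
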